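# Discrepancy Instead of Corruption: Adapting to Adversarial Constraints in Constrained MABs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-armed bandits with adversarial losses and unknown constraints whose distributions may change in every round. Stradi et al. (2026) bound regret and violation in terms of the *corruption* $C$, the total distance of the constraint means from a fixed vector. We replace $C$ by the *discrepancy* $\Gamma\le C$, in which deviations of opposite signs cancel. Constraints of period $P$ have $\Gamma=O(P)$, while $C$ can be linear in the horizon $T$.

Without knowing $\Gamma$, and even under bandit feedback, our algorithms attain $\widetilde O(\sqrt T+\Gamma)$ regret and $\widetilde O(\sqrt T+\Gamma)$ cumulative violation on every window of rounds. The bandit algorithm also reduces the positive violation from $\widetilde O(\sqrt T+C)$ to $O(\log T+C)$. Slater's condition is needed only for the time-averaged constraints. Lower bounds show that the dependence on $\Gamma$ and $C$ is optimal up to logarithmic factors.

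## 1 Introduction

In a constrained multi-armed bandit (MAB), a learner minimizes its losses while controlling unknown constraints. The benchmark is the best fixed strategy that meets the constraints on average. Mannor et al. (2009) proved that regret and violation cannot both be sublinear against arbitrary constraints. Positive results must therefore weaken the benchmark or depend on how adversarial the constraints are.

Stradi et al. (2026) take the second route, measuring adversariality by the corruption $C$. For arbitrary losses, they obtain $\widetilde O(\sqrt T+C)$ positive violation. Their regret is $\widetilde O(\sqrt T+C)$ under full feedback and $\widetilde O(\sqrt T+C\sqrt T)$ under bandit feedback.

Corruption charges for every fluctuation. If costs are higher by day than by night, then $C=\Theta(T)$ and these bounds say nothing. Yet the impossibility result relies on a lasting change in the constraints, which such an instance does not have. Methods designed for fluctuations that cancel over $P$ rounds pay $\sqrt{PT}$ or more (see Appendix A). This suggests the following question.

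> *Can regret and violation depend additively on just the non-stationarity that does not cancel over time?*

We show that they can.

### 1.1 Original Contribution

Let $K$ be the number of arms and $\rho$ the Slater margin. The *window violation* is the largest cumulative violation over any interval of rounds. The table omits logarithmic factors.

| Feedback | Result | Regret | Window violation | Positive violation |
|---|---|---|---|---|
| Full | Stradi et al. (2026) | $\sqrt T+C/\rho$ | $\sqrt T+C$ | $\sqrt T+C$ |
| Full | **Theorem 4.1** | $\sqrt T+\Gamma/\rho$ | $\sqrt T+\Gamma$ | $\sqrt T+C$ |
| Bandit | Stradi et al. (2026) | $K\sqrt T+C\sqrt T/\rho$ | $K\sqrt T+KC$ | $K\sqrt T+KC$ |
| Bandit | **Theorem 5.2** | $(\sqrt{KT}+\Gamma)/\rho$ | $\sqrt{KT}+\Gamma$ | $\min\{K/\rho,\sqrt{KT}\}+C$ |

For example, constraints of period $\sqrt T$ now admit $\widetilde O(\sqrt T)$ regret and window violation, where the earlier bounds are linear.

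**Full feedback.** The main tool, developed in Section 3, re-evaluates the whole history at the current Lagrange multipliers. It maximizes a potential jointly over strategies and multipliers. Section 4 applies it to estimated feasible sets.

**Bandit feedback.** Section 5 uses pessimistic importance-weighted estimates. A bonus earned in one epoch pays for the pessimism of the next.

**Comparison with the state of the art.**

- Stradi et al. (2026) need a strategy that is strictly feasible in every round, and under bandit feedback it must be a single arm. We need strict feasibility only on average, so our $\rho$ is at least theirs.
- Their Conjecture 6.1 predicts that, with $C=\Theta(\sqrt T)$, positive violation $O(\sqrt T)$ forces regret $T^{1/2+\Omega(1)}$. Theorem 5.2 disproves this for any fixed margin and fixed numbers of arms and constraints.
- Some of our logarithmic factors are larger, and our bandit regret has $1/\rho$ on its leading term. The latter is unavoidable for violation $o(\sqrt{KT})$, by Theorem 6.2.

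## 2 Preliminaries

There are $K\ge2$ arms, $m\ge1$ constraints and $T\ge2$ rounds. In round $t$, an adversary that may use the past chooses the distribution of a loss vector $\ell_t\in[0,1]^K$ and of constraint vectors $g_{t,i}\in[-1,1]^K$, $i\in[m]$. Their conditional means are $\bar\ell_t$ and $\bar g_{t,i}$.

The learner chooses $x_t$ in the simplex $\Delta_K$ and draws $a_t\sim x_t$, conditionally independently of these vectors. Under *full feedback* it then sees the vectors. Under *bandit feedback* it sees only their $a_t$-th entries.

A *window* is a possibly empty interval $J\subseteq[T]$. Put $g_i^{\rm av}=\frac1T\sum_t\bar g_{t,i}$. The corruption and the discrepancy are
$$C=\max_i\min_{g\in[-1,1]^K}\sum_{t=1}^T\|\bar g_{t,i}-g\|_1,\qquad \Gamma=\max_{i,J}\Big\|\sum_{t\in J}(\bar g_{t,i}-g_i^{\rm av})\Big\|_\infty .$$
Let $g_i^\circ$ attain the minimum for constraint $i$. We have $\Gamma\le C$, because
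$$\sum_{t\in J}(\bar g_{t,i}-g_i^{\rm av})=\sum_{t=1}^T\Big(\mathbb 1\{t\in J\}-\frac{|J|}T\Big)(\bar g_{t,i}-g_i^\circ).$$

Given $\delta\in(0,1)$, let $L=\ln(20mKT^2/\delta)>5$. In theorems and proofs, $O(\cdot)$ hides only absolute constants. Vector inequalities and $[\cdot]^+=\max\{\cdot,0\}$ are coordinatewise.

### 2.1 Performance Metrics

Let $F(x)=\max_i\langle g_i^{\rm av},x\rangle$, and call $x\in\Delta_K$ *feasible* if $F(x)\le0$.

**Assumption 2.1.** The margin $\rho=-\min_{x\in\Delta_K}F(x)$ is positive.

Let $x^\diamond$ attain this minimum, and let $x^*$ minimize $\sum_t\langle\bar\ell_t,x\rangle$ over feasible $x$. The regret, positive violation and window violation are
$$R_T=\sum_t\big(\ell_t(a_t)-\langle\bar\ell_t,x^*\rangle\big),\qquad V_T=\max_i\sum_t[\langle\bar g_{t,i},x_t\rangle]^+,\qquad W_T=\max_{i,J}\sum_{t\in J}\langle\bar g_{t,i},x_t\rangle .$$
The first two are the metrics of Stradi et al. (2026). The third lies between the usual cumulative violation and $V_T$.

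The learner knows none of $\Gamma$, $C$, $\rho$ and $x^\diamond$. Against an adaptive adversary, our bounds hold with their realized values.

## 3 Warm-Up: Absorbing Fluctuations on a Fixed Decision Space

A fixed feasible strategy has window violation at most $\Gamma$. A learner that moves between feasible strategies can be caught by the fluctuations repeatedly. We first isolate this difficulty.

For $n\le T$ rounds, a learner picks $x_t$ in a nonempty compact convex set $\mathcal X\subseteq\Delta_K$. It then receives a cost $c_t\in\mathbb R^K$ and deviations $d_{t,1},\dots,d_{t,m}\in\mathbb R^K$. If no arm accumulates much deviation on any window, we want the same for the learner, together with low regret.

We use a multiplier $\lambda_j\ge0$ for each pair $j=(i,s)\in[m]\times[T]$ of a constraint and a starting round. Put $\xi=1/(KT)$, $\sigma(\lambda)=1+\sum_j\lambda_j$, and
$$h(x)=\sum_a(x(a)+\xi)\ln\Big(1+\frac{x(a)}\xi\Big),\qquad H(\lambda)=\sum_j\Big(\lambda_j+\frac1{mT}\Big)\ln(1+mT\lambda_j).$$

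**Algorithm 1 (`Reprice`).** The inputs are $\mathcal X$ and $M_0>0$. Set $Q_{1,i}=0\in\mathbb R^K$. In round $t$:

1. Set $M_t=\max\{M_{t-1},\max_i\|Q_{t,i}\|_\infty\}$.
2. Play $x_t$, where $(x_t,\lambda_t)$ maximizes, over $x\in\mathcal X$ and $\lambda\ge0$,
$$\Psi_t(x,\lambda)=\sum_{\tau<t}\Big[\Big\langle c_\tau+\sum_j\lambda_jq_{\tau,j},\,x_\tau-x\Big\rangle-\sigma(\lambda)v_\tau\Big]-M_t\big[\sigma(\lambda)h(x)+2L^2H(\lambda)\big].$$
3. Receive $c_t$ and the $d_{t,i}$, and set
$$Q_{t+1,i}=[Q_{t,i}+d_{t,i}]^+,\qquad q_{t,(i,s)}=\mathbb 1\{t\ge s\}(Q_{t+1,i}-Q_{t,i}),$$
$$v_t=\frac2{M_0}\max_{z\in\{c_t,d_{t,1},\dots,d_{t,m}\}}\sum_a(x_t(a)+\xi)z(a)^2 .$$

The potential contains a bilinear term in $(x,\lambda)$. Its coefficients telescope to at most $M_t$ in absolute value, which lets the regularizer dominate it. Write $D_\phi(z,z')=\phi(z)-\phi(z')-\langle\nabla\phi(z'),z-z'\rangle$.

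**Lemma 3.1.** *The function $\Psi_t$ is jointly concave and attains its maximum. For all $x\in\mathcal X$ and $\lambda\ge0$,*
$$\Psi_t(x,\lambda)\le\Psi_t(x_t,\lambda_t)-\tfrac12M_t\,\sigma(\lambda)D_h(x,x_t).$$

This curvature keeps the maximum of the potential from increasing, which yields the following guarantee.

**Theorem 3.2.** *Suppose $\|c_t\|_\infty,\|d_{t,i}\|_\infty\le M_0/2$ for all $t,i$. Let $v=\sum_{t\le n}v_t$ and $M=\max\{M_0,\max_{i,a,J}\sum_{t\in J}d_{t,i}(a)\}$. For every $u\in\mathcal X$, $i\in[m]$ and window $J\subseteq[n]$,*
$$\sum_{t=1}^n\langle c_t,x_t-u\rangle\le v+2LM,\qquad \sum_{t\in J}\langle d_{t,i},x_t\rangle\le2v+5L^3M .$$

For bounded vectors and $M_0=\Theta(\sqrt n)$, both bounds are $\widetilde O(\sqrt n+M)$. The algorithm does not need to know $M$.

## 4 Learning With Full Feedback: Repricing on Estimated Sets

Both of our algorithms work in epochs $I_k=[n_k,2n_k)\cap[T]$, where $n_k=2^k\le T$ and $k\ge0$. There are at most $L$ epochs. Epoch $k$ uses fixed estimates $U_{k,i}\in[-1,1]^K$, and we write $f_k(x)=\max_i\langle U_{k,i},x\rangle$.

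### 4.1 Algorithm

**Algorithm 2.** Set $U_{0,i}=0$. In epoch $k$:

1. Let $\mathcal X_k=\{x\in\Delta_K:f_k(x)\le\max\{2\sqrt{L/n_k},\,\min_{\Delta_K}f_k\}\}$.
2. Run a fresh copy of `Reprice` on $\mathcal X_k$ with $M_0=4\sqrt{n_k}$, $c_t=\ell_t$ and $d_{t,i}=g_{t,i}-U_{k,i}$.
3. Set $U_{k+1,i}=\frac1{n_k}\sum_{t\in I_k}g_{t,i}$.

### 4.2 Analysis and Theoretical Guarantees

The estimates have bias at most $2\Gamma/n_k$, which costs $O(\Gamma/\rho)$ regret per epoch. Theorem 3.2 handles the fluctuations around them.

**Theorem 4.1.** *With probability at least $1-\delta$, Algorithm 2 satisfies*
$$R_T=O\Big(L^{3/2}\sqrt T+L^2\Gamma+\frac{L\Gamma}\rho\Big),\quad W_T=O\big(L^{7/2}\sqrt T+L^4\Gamma\big),\quad V_T\le2C+O\big(\sqrt{LT}+L\Gamma\big).$$

## 5 Learning With Bandit Feedback by Prepaying for Pessimism

The empirical mean of an arm reflects only the rounds in which it was pulled, so fluctuations need not cancel in it. Importance weighting restores the cancellation, but gives wide confidence bounds for rarely pulled arms.

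### 5.1 Algorithm

Let $A=1440$, $\epsilon_k=\sqrt{KL/n_k}$, $\gamma_k=\epsilon_k/K$ and $E_k=n_k\epsilon_k=L/\gamma_k$. For $t\in I_k$, define
$$\iota_t(a)=\frac{\mathbb 1\{a_t=a\}}{x_t(a)+\gamma_k},\qquad b_t(a)=\frac{\gamma_k}{x_t(a)+\gamma_k},\qquad B_k=\sum_{t\in I_k}b_t .$$
The estimators are $\hat\ell_t(a)=\ell_t(a)\iota_t(a)$ and $\hat g_{t,i}(a)=g_{t,i}(a)\iota_t(a)$.

**Algorithm 3.** Set $U_{0,i}=\mathbf 1$ and $r_{-1}=0$. In epoch $k$:

1. Estimate the margin by $r_k=\max\{A\epsilon_k,\,-\min_{\Delta_K}f_k,\,r_{k-1}/2\}$.
2. Let $w_k$ minimize $f_k(w)-\frac{r_k}{4K}\sum_a\ln w(a)$ over $\Delta_K$.
3. With $p_k=A\epsilon_k/(4r_k)\le1/4$ and $s_k=[f_k(w_k)]^+$, let
$$\mathcal X_k=\{x\in\Delta_K:\ x\ge p_kw_k,\ f_k(x)\le s_k\}.$$
4. With $\beta_k=2+54/r_k$, run a fresh copy of `Reprice` on $\mathcal X_k$ with
$$M_0=3E_k,\qquad c_t=\hat\ell_t/\beta_k-b_t,\qquad d_{t,i}=\hat g_{t,i}-2b_t-U_{k,i}.$$
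5. Let $U_{k+1,i}$ be $\frac1{n_k}\big(\sum_{t\in I_k}\hat g_{t,i}+2B_k+E_k\mathbf 1\big)$, clipped to $[-1,1]^K$.

The set $\mathcal X_k$ is nonempty because it contains $w_k$.

### 5.2 Analysis and Theoretical Guarantees

The pessimism of $f_k$ at a strategy $z$ is measured by
$$\omega_0(z)=2,\qquad \omega_k(z)=\big(2\Gamma+8\langle B_{k-1},z\rangle+4E_{k-1}\big)/n_k\quad(k\ge1).$$
Call epoch $k$ *settled* if $\max\{A\epsilon_k,16\Gamma/n_k\}\le\rho$. The next lemma shows that mixing in $w_k$ explores all feasible strategies at once.

**Lemma 5.1.** *With probability at least $1-\delta$, for every epoch $k$ and every feasible $z$,*
$$f_k(z)\le F(z)+\omega_k(z),\qquad \omega_k(z)\le\frac{r_k}8+\frac{3\Gamma}{n_k},\qquad s_k\le A\epsilon_k+\frac{4\Gamma}{n_k}.$$
*In settled epochs, moreover, $\frac23\rho\le r_k\le\frac98\rho$, $\omega_k(z)\le\rho/3$ and $s_k=0$.*

Moving $x^*$ into $\mathcal X_k$ costs about $\langle B_{k-1},x^*\rangle/\rho$, which may be large. The bonus $b_t$ in the costs produces a negative regret term of that size in epoch $k-1$. The two terms cancel, and we obtain the main result.

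**Theorem 5.2.** *Under bandit feedback, with probability at least $1-\delta$, Algorithm 3 satisfies*
$$R_T=O\Big(\frac{L^{3/2}\sqrt{KT}+L^2\Gamma}\rho\Big),\qquad W_T=O\big(L^{7/2}\sqrt{KT}+L^4\Gamma\big),$$
$$V_T\le3C+O\Big(\min\Big\{\frac{KL}\rho,\sqrt{KLT}\Big\}+\Gamma\ln\frac e\rho\Big).$$

## 6 Lower Bounds

Let $0<\theta\le\rho\le1$, and let $P$ be a positive integer with $2P$ dividing $T$. The deterministic instance $\mathcal P(\theta,P)$ has two arms and one constraint.

- Arm 1 has loss $1$ and constraint value $-\rho$.
- Arm 2 has loss $0$. Its constraint value is $+\theta$ for $P$ rounds, then $-\theta$ for $P$ rounds, and so on.

This instance has margin $\rho$, discrepancy $\Gamma=\theta P$ and corruption $C=\theta T$.

**Theorem 6.1.** *The following hold for every algorithm, even under full feedback.*

1. *On $\mathcal P(\theta,P)$, if $\mathbb ER_T\le C/(8\rho)$, then $\mathbb EW_T\ge\Gamma/2$ and $\mathbb EV_T\ge C/4$.*
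2. *If $\mathbb EW_T\le\theta T/4$ on the stationary instance where arm 2 always has value $+\theta$, then $\mathbb ER_T\ge\Gamma/(4\rho)$ on $\mathcal P(\theta,T/2)$.*

Thus the terms $\Gamma/\rho$ in $R_T$ and $\Gamma$ in $W_T$ are necessary, and $C$ cannot be replaced by $\Gamma$ in $V_T$. Since $W_T\le V_T$, the next result accounts for the remaining terms in our bandit bounds on $R_T$ and $V_T$.

**Theorem 6.2.** *Let $K\ge3$, $\rho\le1/32$ and $T\ge K/\rho^2$. For every bandit algorithm, each of the following holds on some i.i.d. instance with margin $\rho$:*
$$\text{(a)}\ \ \mathbb EW_T\ge\frac K{4096\rho},\qquad\qquad\text{(b)}\ \ \mathbb EW_T+2\rho\,\mathbb ER_T\ge\frac{\sqrt{KT}}{32}.$$

## References

- A. Agarwal, D. Hsu, S. Kale, J. Langford, L. Li, R. Schapire (2014). Taming the monster: A fast and simple algorithm for contextual bandits. ICML.
- P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire (2002). The nonstochastic multiarmed bandit problem. SIAM J. Comput.
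- S. Balseiro, H. Lu, V. Mirrokni (2023). The best of many worlds: Dual mirror descent for online allocation problems. Oper. Res.
- M. Bernasconi, M. Castiglioni, A. Celli, F. Fusco (2024). Beyond primal-dual methods in bandits with stochastic and adversarial constraints. NeurIPS.
- D. Blackwell (1956). An analog of the minimax theorem for vector payoffs. Pacific J. Math.
- A. Blum, H. Shao (2020). Online learning with primary and secondary losses. NeurIPS.
- A. Gupta, T. Koren, K. Talwar (2019). Better algorithms for stochastic bandits with adversarial corruptions. COLT.
- T. Jin, J. Liu, C. Rouyer, W. Chang, C.-Y. Wei, H. Luo (2023). No-regret online reinforcement learning with adversarial losses and transitions. arXiv:2305.17380.
- N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos (2019). Cautious regret minimization: Online optimization with long-term budget constraints. ICML.
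- S. Mannor, J. Tsitsiklis, J. Y. Yu (2009). Online learning with sample path constraints. JMLR.
- G. Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS.
- F. E. Stradi et al. (2025a). Learning adversarial MDPs with stochastic hard constraints. arXiv:2403.03672.
- F. E. Stradi et al. (2025b). Learning constrained Markov decision processes with non-stationary rewards and constraints. arXiv:2405.14372.
- F. E. Stradi et al. (2025c). Beyond Slater's condition in online CMDPs with stochastic and adversarial constraints. arXiv:2509.20114.
- F. E. Stradi, K. Kalupahana, M. Castiglioni, A. Marchesi, N. Gatti (2026). Truly adapting to adversarial constraints in constrained MABs. arXiv:2602.14543.
- Q. Zuo, F. E. Stradi (2026). Toward optimal regret in adversarial MDPs with stochastic hard constraints. arXiv:2610.12153.

## A Related Works

**Non-stationary constraints.** The model is that of Stradi et al. (2026), as is the device of moving the comparator toward $x^\diamond$ on a doubling schedule. Stradi et al. (2025b) obtain $\widetilde O(\sqrt T+C)$ bounds in constrained MDPs, where $C$ also counts changes in the rewards. Bernasconi et al. (2024) and Stradi et al. (2025c) allow arbitrary constraints, but then compete with a fraction of the optimum.

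**Fluctuations that cancel.** The closest precedent for Section 3 is Blum and Shao (2020). They assume that each expert's secondary loss exceeds a linear budget by $O(T^\alpha)$ on any interval. By limiting switches, they obtain regret and excess $\widetilde O(T^{(1+\alpha)/2})$. Theorem 3.2 gives $\widetilde O(\sqrt T+T^\alpha)$ in that setting.

Liakopoulos et al. (2019) compete with comparators feasible on all windows of length $P$. Balseiro et al. (2023) treat allocation problems of period $P$. Their assumptions and benchmarks differ from ours, and the larger of their regret and violation bounds is at least of order $\sqrt{PT}$.

**Hard constraints.** For i.i.d. constraints in MDPs, Stradi et al. (2025a) obtain constant positive violation and prove an $\Omega(\sqrt T/\rho)$ regret lower bound. Theorem 6.2(b) is a $K$-armed version of that bound. Zuo and Stradi (2026) sharpen the margin dependence when a safe policy is known.

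**Techniques.** The estimators are Neu's (2015). The bonus and the change of measure in Appendix E follow Auer et al. (2002). Covering strategies through a barrier-regularized distribution follows Agarwal et al. (2014). Estimating from the last epoch alone appears in Gupta et al. (2019), and amortizing errors through bonuses in Jin et al. (2023). Virtual queues are standard, and our potential argument is in the spirit of Blackwell (1956). The main new ingredient is the joint maximization justified by Lemma 3.1.

## B Omitted Proofs of Section 3

**Proof of Lemma 3.1.** The maximum exists because $H$ grows superlinearly. Fix two points $(x,\lambda)$ and $(x',\lambda')$ in the domain. Write $\sigma=\sigma(\lambda)$, $\alpha=\|x-x'\|_1\le2$ and $\nu=\|\lambda-\lambda'\|_1$.

The Hessians of $h$ and $H$ are diagonal, with entries $1/(x(a)+\xi)$ and $1/(\lambda_j+\frac1{mT})$. On the segment between the two points, these denominators sum to at most $2$ and $\sigma+\nu$, respectively. Taylor's theorem and Cauchy–Schwarz give
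$$D_h(x,x')\ge\frac{\alpha^2}4,\qquad D_H(\lambda,\lambda')\ge\frac{\nu^2}{2(\sigma+\nu)}.\tag{1}$$

Let $S_j=\sum_{\tau<t}q_{\tau,j}$. For $j=(i,s)$, this is $Q_{t,i}-Q_{s,i}$ if $s\le t$ and zero otherwise, so $\|S_j\|_\infty\le M_t$. Up to an affine function, $-\Psi_t$ equals $\sum_j\lambda_j\langle S_j,x\rangle+M_t[\sigma(\lambda)h(x)+2L^2H(\lambda)]$. Its divergence between the two points therefore satisfies
$$\frac{D_{-\Psi_t}}{M_t}=\sigma D_h(x,x')+2L^2D_H(\lambda,\lambda')+\sum_j(\lambda_j-\lambda_j')\Big\langle\frac{S_j}{M_t}+\nabla h(x'),\,x-x'\Big\rangle .$$

The entries of $S_j/M_t+\nabla h(x')$ lie in an interval of length $2+\ln(1+KT)\le L$, and those of $x-x'$ sum to zero. So the last sum is at least $-L\alpha\nu/2$. We claim that
$$\frac{L\alpha\nu}2\le\frac{\sigma\alpha^2}8+\frac{L^2\nu^2}{\sigma+\nu}.$$
If $\nu\le\sigma$, the last term is at least $L^2\nu^2/(2\sigma)$, and AM–GM proves the claim. If $\nu>\sigma$, the last term is at least $L^2\nu/2\ge L\alpha\nu/2$.

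Together with (1), this gives $D_{-\Psi_t}\ge\frac12M_t\sigma D_h(x,x')\ge0$, so $\Psi_t$ is concave. Taking $(x',\lambda')=(x_t,\lambda_t)$ and using first-order optimality gives the stated inequality. ∎

**Proof of Theorem 3.2.** By induction, $Q_{t,i}(a)=\max_{s\le t}\sum_{\tau=s}^{t-1}d_{\tau,i}(a)$, so $M_t\le M$ for $t\le n+1$. For $t\ge s$, the queue update also gives $d_{t,i}\le q_{t,(i,s)}$ and $|q_{t,(i,s)}|\le|d_{t,i}|$.

*The potential does not increase.* Fix $(x,\lambda)$. Put $\eta=2/M_0$ and $z=(c_t+\sum_j\lambda_jq_{t,j})/\sigma(\lambda)$. Since $z$ is a convex combination of $c_t$ and the $q_{t,j}$, we have $\eta\|z\|_\infty\le1$ and $\eta\sum_a(x_t(a)+\xi)z(a)^2\le v_t$. Maximizing over each coordinate $x(a)>-\xi$ separately gives
$$\langle z,x_t-x\rangle-\frac{D_h(x,x_t)}\eta\le\frac1\eta\sum_a(x_t(a)+\xi)\big(e^{-\eta z(a)}-1+\eta z(a)\big)\le v_t,$$
where we used $e^y\le1+y+y^2$ for $|y|\le1$. Since $h,H\ge0$ and $M_{t+1}\ge M_t\ge M_0$, Lemma 3.1 yields
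$$\Psi_{t+1}(x,\lambda)\le\Psi_t(x_t,\lambda_t)+\sigma(\lambda)\Big[\langle z,x_t-x\rangle-\frac{D_h(x,x_t)}\eta-v_t\Big]\le\Psi_t(x_t,\lambda_t).$$
As $\Psi_1\le0$, it follows that $\Psi_t\le0$ everywhere for all $t\le n+1$.

*Regret.* The first bound follows from $\Psi_{n+1}(u,0)\le0$ and $h\le2L$.

*Deviations.* Let $J=[s,t]$ and $j=(i,s)$. Take $\lambda_j=T$ and all other multipliers zero. Then $\sigma(\lambda)\le2T$ and $H(\lambda)\le2TL$. Dividing $\Psi_{t+1}(u,\lambda)\le0$ by $T$ and using $|\langle c_\tau,x_\tau-u\rangle|\le M$ gives
$$\sum_{\tau\le t}\langle q_{\tau,j},x_\tau-u\rangle\le M+2v+4LM+4L^3M .$$
The second bound follows because $\sum_{\tau\le t}\langle q_{\tau,j},u\rangle\le M$, $d_{\tau,i}\le q_{\tau,j}$ on $J$, and $2+4L\le L^3$. ∎

## C Omitted Proofs of Section 4

A *test pair* consists of a sequence $z_t$, which is $\ell_t$ or one of the $g_{t,i}$, and a sequence $y_t$, which is $x_t$ or a fixed vertex of $\Delta_K$. There are $(m+1)(K+1)\le3mK$ test pairs. Our bounds for vertices extend to all fixed strategies by averaging.

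**Proof of Theorem 4.1.** By Azuma–Hoeffding and a union bound, with probability at least $1-\delta$, every test pair and window satisfy $|\sum_{t\in J}\langle z_t-\bar z_t,y_t\rangle|\le\sqrt{2|J|L}$, and
$$\sum_t\big(\ell_t(a_t)-\langle\bar\ell_t,x_t\rangle\big)\le\sqrt{2TL}.\tag{2}$$

Fix an epoch, and put $n=n_k$ and $\zeta=2\sqrt{L/n}+2\Gamma/n$. Then $\|U_{k,i}-g_i^{\rm av}\|_\infty\le\zeta$, which is trivial for $k=0$. Hence $\min f_k\le f_k(x^*)\le\zeta$. Every $x\in\mathcal X_k$ thus has $f_k(x)\le\zeta$ and $F(x)\le2\zeta$.

Window sums of $d_{t,i}(a)$ are at most $\sqrt{2nL}+\Gamma+n\zeta$. So Theorem 3.2 applies with $v\le4\sqrt n$ and $M=O(\sqrt{nL}+\Gamma)$.

*Regret.* Let $\theta=2\Gamma/(\rho n)$. If $\theta>1$, the epoch has fewer than $2\Gamma/\rho$ rounds. Otherwise $u=(1-\theta)x^*+\theta x^\diamond$ satisfies $f_k(u)\le\zeta-\theta\rho=2\sqrt{L/n}$, so $u\in\mathcal X_k$. In either case,
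$$\sum_{t\in I_k}\langle\bar\ell_t,x_t-x^*\rangle\le v+2LM+2\sqrt{2nL}+2\Gamma/\rho .$$
Sum over epochs and add (2).

*Window violation.* For $J\subseteq I_k$, writing $g_{t,i}=d_{t,i}+U_{k,i}$ gives
$$\sum_{t\in J}\langle\bar g_{t,i},x_t\rangle\le\sqrt{2nL}+2v+5L^3M+n\zeta .$$
A general window splits into at most one such piece per epoch.

*Positive violation.* The triangle inequality gives $\sum_t\|\bar g_{t,i}-g_i^{\rm av}\|_1\le2C$. Hence $V_T\le2C+\sum_t[F(x_t)]^+$, and each epoch contributes at most $2n\zeta$ to the last sum. ∎

## D Omitted Proofs of Section 5

### D.1 Preliminary Results

**Lemma D.1.** *With probability at least $1-\delta$, inequality (2) holds, and for every epoch $k$, window $J\subseteq I_k$ and test pair,*
$$\Big|\sum_{t\in J}\langle\hat z_t-\bar z_t,y_t\rangle\Big|\le2\sum_{t\in J}\langle b_t,y_t\rangle+E_k,\qquad \sum_{t\in I_k}\|\iota_t\|_1\le2Kn_k+E_k.\tag{3}$$

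*Proof.* Let $\gamma=\gamma_k$ and $Z=\langle\hat z_t,y_t\rangle$. Let $\mathbb E_t$ condition on everything before the draws of round $t$. Then $|\gamma Z|\le1$. Since $\mathbb E_t\hat z_t(a)=\bar z_t(a)(1-b_t(a))$, we have $|\mathbb E_tZ-\langle\bar z_t,y_t\rangle|\le\langle b_t,y_t\rangle$. Jensen's inequality gives $\gamma\mathbb E_tZ^2\le\langle b_t,y_t\rangle$. Using $e^y\le1+y+y^2$ on $[-1,1]$,
$$\mathbb E_t\exp\big(\pm\gamma\langle\hat z_t-\bar z_t,y_t\rangle-2\gamma\langle b_t,y_t\rangle\big)\le1 .$$
Similarly, $\gamma\|\iota_t\|_1\le1$ and $\mathbb E_t\|\iota_t\|_1\le K$ give $\mathbb E_te^{\gamma\|\iota_t\|_1}\le e^{2\gamma K}$.

Multiply over rounds and apply Markov's inequality. Each one-sided bound fails with probability at most $e^{-\gamma E_k}=e^{-L}$, as does (2). There are fewer than $20mKT^2$ such bounds. ∎

We work on this event from now on. Since $\langle b_t,x_t\rangle\le\epsilon_k$, the first bound in (3) is at most $3E_k$ when $y_t=x_t$.

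**Lemma D.2.** *For every epoch $k$, $u\in\mathcal X_k$, $i\in[m]$ and window $J\subseteq I_k$,*
$$\sum_{t\in I_k}\langle c_t,x_t-u\rangle\le7L(E_k+\Gamma),\qquad\sum_{t\in J}\langle d_{t,i},x_t\rangle\le16L^3(E_k+\Gamma).$$

*Proof.* Let $\tilde g_{k,i}$ be the mean of $\bar g_{t,i}$ over $I_{k-1}$. For $k\ge1$, (3) gives
$$\tilde g_{k,i}\le U_{k,i}\le\tilde g_{k,i}+\frac{8B_{k-1}+4E_{k-1}\mathbf 1}{n_k},\qquad\text{while}\qquad\|\tilde g_{k,i}-g_i^{\rm av}\|_\infty\le\frac{2\Gamma}{n_k}.\tag{4}$$
Clipping preserves these bounds because $\tilde g_{k,i}\in[-1,1]^K$. In particular, $U_{k,i}\ge g_i^{\rm av}-(2\Gamma/n_k)\mathbf 1$, which also holds for $k=0$. By (3),
$$\sum_{t\in J}d_{t,i}(a)\le E_k+\sum_{t\in J}\big(\bar g_{t,i}(a)-U_{k,i}(a)\big)\le E_k+3\Gamma .$$
Thus $M\le3(E_k+\Gamma)$.

The entries of $c_t$ and $d_{t,i}$ are at most $\iota_t(a)+3$ in absolute value. Since $E_k>3$, this is at most $E_k/L+3\le M_0/2$. As $\xi\le\gamma_k$, we also have $v_t\le\frac2{3E_k}(2\|\iota_t\|_1+36)$. By (3) and $Kn_k=E_k^2/L$, this gives $v\le4E_k$. Now apply Theorem 3.2. ∎

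**Proof of Lemma 5.1.** By (4), every $z\in\Delta_K$ satisfies
$$F(z)-2\Gamma/n_k\le f_k(z)\le F(z)+\omega_k(z),$$
and this is immediate for $k=0$. Hence $-\min f_k\le\rho+2\Gamma/n_k$, and induction on $k$ gives
$$r_k\le\max\{A\epsilon_k,\ \rho+2\Gamma/n_k\}.\tag{5}$$

Optimality of $w_k$ along the segment toward $z$, together with convexity of $f_k$, gives
$$f_k(w_k)+\frac{r_k}{4K}\sum_a\frac{z(a)}{w_k(a)}\le f_k(z)+\frac{r_k}4.\tag{6}$$
Since $f_k(w_k)\ge-r_k$ and $x_t\ge p_kw_k$, for $t\in I_k$ we get
$$\langle b_t,z\rangle\le\frac{\gamma_k}{p_k}\sum_a\frac{z(a)}{w_k(a)}\le\frac{20r_k+16f_k(z)}A .$$

We bound $\omega_k(z)$ for feasible $z$ by induction. The case $k=0$ follows from $r_0\ge A$. If the bound holds at $k$, then $f_k(z)\le r_k/8+3\Gamma/n_k$, so $\langle B_k,z\rangle\le(22n_kr_k+48\Gamma)/A$. Using $E_k\le n_kr_k/A$ and $n_kr_k\le n_{k+1}r_{k+1}$,
$$n_{k+1}\omega_{k+1}(z)\le2\Gamma+\frac{180n_kr_k+384\Gamma}A\le\frac{n_{k+1}r_{k+1}}8+3\Gamma .$$

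Taking $z=x^\diamond$ in (6) now gives
$$f_k(w_k)\le-\rho+\tfrac38r_k+3\Gamma/n_k.\tag{7}$$
Together with (5), this proves the bound on $s_k$.

In a settled epoch, (5) gives $r_k\le\frac98\rho$. Then $\omega_k(z)\le\frac{21}{64}\rho\le\rho/3$, and the right side of (7) is negative. Finally, $r_k\ge-f_k(x^\diamond)\ge\frac23\rho$. ∎

### D.2 Regret

We prove the first bound of Theorem 5.2. The unsettled epochs form an initial segment $0,\dots,k_0-1$ with $k_0\ge1$. The last of them satisfies $\rho n_{k_0-1}<\max\{AE_{k_0-1},16\Gamma\}$. Their total length is therefore less than
$$2^{k_0}=O\big((\sqrt{KLT}+\Gamma)/\rho\big).$$

For a settled epoch, let $\theta_k=3\omega_k(x^*)/(2\rho)\le1/2$ and
$$u_k=p_kw_k+\theta_kx^\diamond+(1-p_k-\theta_k)x^* .$$
By Lemma 5.1, $f_k(u_k)\le-\frac23\rho\theta_k+\omega_k(x^*)=0$, so $u_k\in\mathcal X_k$. Also $u_k\ge x^*/4$. The cost of changing the comparator is
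$$\sum_{t\in I_k}\langle\bar\ell_t,u_k-x^*\rangle\le n_k(p_k+\theta_k)\le O\Big(\frac{E_k+\Gamma}\rho\Big)+\frac{12}\rho\langle B_{k-1},x^*\rangle.\tag{8}$$

Next, $\hat\ell_t=\beta_k(c_t+b_t)$ and $48/\rho\le\beta_k-2\le81/\rho$. By (3) and Lemma D.2,
$$\begin{aligned}\sum_{t\in I_k}\langle\bar\ell_t,x_t-u_k\rangle&\le4E_k+2\langle B_k,u_k\rangle+\beta_k\big[7L(E_k+\Gamma)+E_k-\langle B_k,u_k\rangle\big]\\&\le O\Big(\frac{L(E_k+\Gamma)}\rho\Big)-\frac{12}\rho\langle B_k,x^*\rangle.\end{aligned}\tag{9}$$

Add (8) and (9) over the settled epochs, if there are any. The terms involving $B_k$ telescope to at most
$$\frac{12}\rho\langle B_{k_0-1},x^*\rangle\le n_{k_0}\theta_{k_0}\le2^{k_0}.$$
There are at most $L$ epochs and $\sum_kE_k=O(\sqrt{KLT})$. Adding the unsettled rounds and (2) gives the regret bound. ∎

### D.3 Violation

We prove the other two bounds of Theorem 5.2. We always have $s_k\le1$, and $s_k=0$ in settled epochs. In an unsettled epoch, $s_k\le2\max\{A\epsilon_k,16\Gamma/n_k\}$, and this maximum exceeds $\rho$. Hence
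$$n_ks_k\le2AE_k\,\mathbb 1\{A\epsilon_k>\rho\}+\min\{n_k,32\Gamma\}\,\mathbb 1\{n_k<16\Gamma/\rho\}.$$
If $A\epsilon_k>\rho$, then $E_k=KL/\epsilon_k<AKL/\rho$. Since $E_k$ and $n_k$ grow geometrically,
$$\sum_kn_ks_k=O\Big(\min\Big\{\frac{KL}\rho,\sqrt{KLT}\Big\}+\Gamma\min\Big\{L,\ln\frac e\rho\Big\}\Big).\tag{10}$$

*Window violation.* For $J\subseteq I_k$, write $\hat g_{t,i}=d_{t,i}+2b_t+U_{k,i}$. Then (3) and Lemma D.2 give
$$\sum_{t\in J}\langle\bar g_{t,i},x_t\rangle\le3E_k+16L^3(E_k+\Gamma)+2E_k+n_ks_k .$$
Split a general window by epochs and apply (10).

*Positive violation.* Round 1 contributes at most $s_0=1$. For $t\in I_k$ with $k\ge1$, (4) gives
$$\langle\bar g_{t,i},x_t\rangle\le s_k+\|\bar g_{t,i}-g_i^\circ\|_1+\|\tilde g_{k,i}-g_i^\circ\|_1 .$$
The middle terms sum to at most $C$. The last terms sum to at most $2C$, because $n_k\|\tilde g_{k,i}-g_i^\circ\|_1\le2\sum_{t\in I_{k-1}}\|\bar g_{t,i}-g_i^\circ\|_1$. Now apply (10). ∎

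## E Omitted Proofs of Section 6

**Proof of Theorem 6.1.** On $\mathcal P(\theta,P)$, arm 2 is feasible, so $R_T$ counts the pulls of arm 1. In a round where arm 2 has value $+\theta$, the violation is at least $\theta-2\rho x_t(1)$.

For part 1, the expected total over these $T/2$ rounds is at least $C/2-2\rho\,\mathbb ER_T\ge C/4$. This bounds $\mathbb EV_T$. These rounds form $T/(2P)$ windows, so $\mathbb EW_T\ge\theta P/2$.

For part 2, let $N$ be the expected number of pulls of arm 1 in the first $T/2$ rounds. It is the same on both instances. The stationary instance gives $\theta T/4\ge\theta T/2-2\rho N$. So on $\mathcal P(\theta,T/2)$, we have $\mathbb ER_T\ge N\ge\theta T/(8\rho)=\Gamma/(4\rho)$. ∎

**Proof of Theorem 6.2.** Take $K'\ge2$ candidate arms with loss $0$ and independent $\pm1$ constraint values of mean $p$. Call this instance $0$. In instance $a$, the mean of candidate $a$ is lowered to $p-\theta\in[-\frac12,\frac12]$. Let $N_a$ count the pulls of $a$ in the first $n$ rounds, where $n\theta^2\le K'/64$.

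Each pull of $a$ contributes at most $2\theta^2$ to the KL divergence between instances $0$ and $a$. Pinsker's inequality gives $\mathbb E_aN_a\le\mathbb E_0N_a+n\theta\sqrt{\mathbb E_0N_a}$. Averaging over $a$ shows that some candidate satisfies
$$\mathbb E_aN_a\le n/K'+n\theta\sqrt{n/K'}\le5n/8 .$$

For (a), take $K'=K$, $p=3\rho$, $\theta=4\rho$ and $n=\lfloor K/(1024\rho^2)\rfloor$. Instance $a$ has margin $\rho$, and
$$\mathbb E_aW_T\ge3\rho n-4\rho\cdot\frac{5n}8=\frac{\rho n}2\ge\frac K{4096\rho}.$$

For (b), take $K'=K-1$, $n=T$ and $p=\theta=\sqrt{K'/(64T)}\le\rho$. Add an arm with loss $1$ and constraint value $-\rho$. Instance $a$ has margin $\rho$, and $R_T$ counts the pulls of the added arm. Hence
$$\mathbb E_aW_T\ge\theta\Big(\frac{3T}8-\mathbb E_aR_T\Big)-\rho\,\mathbb E_aR_T\ge\frac{\sqrt{KT}}{32}-2\rho\,\mathbb E_aR_T .\qquad∎$$
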